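\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Pn}[Tm]{Proposition}
\newtheorem{Dn}[Tm]{Definition}
\numberwithin{equation}{section}
\newcommand{\row}{{\rm row}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title[Commutant lifting and linear stochastic systems]{Commutant lifting for commuting tuples, and passive realizations of linear stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a commutant lifting theorem for commuting tuples. Suppose that finitely or countably many operators form a bounded row, and commute with each other and with a contraction $T_0$. Then they have commuting liftings, of at most twice the row norm, which commute with some (not necessarily minimal) isometric lifting of $T_0$. Consequently, if the row norm is at most $1/2$, the whole family, $T_0$ included, has a unitary dilation. The constants $2$ and $1/2$ are the best ones that do not depend on the number of operators.

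We deduce a bounded real lemma for Wick convolution systems. A system which is dissipative at Kondratiev index $l$ has a passive Wick realization, with a Hilbert state space, at index $l+3$, and at index $l+2$ after a fixed rescaling of the noise. With infinitely many channels, index $l+1$ does not suffice under any rescaling. Rational dissipative systems have finite dimensional passive realizations, at an index which depends on the system.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper shows that a dissipative linear system with random coefficients can be described by passive state space equations. The obstacle lies in dilation theory, and our main result is a dilation theorem. We begin with the classical facts behind the question.

Let $\mathcal U$ and $\mathcal Y$ be separable Hilbert spaces, and let $h_n\in{\mathbf L}(\mathcal U,\mathcal Y)$. The system $y_n=\sum_{m=0}^nh_{n-m}u_m$ is {\sl dissipative} if $\sum\|y_n\|^2\le\sum\|u_n\|^2$ for all inputs. Equivalently, $S(\zeta)=\sum h_n\zeta^n$ is a {\sl Schur function}, that is, it is analytic and contractive in the unit disk $\mathbb D$. A {\sl realization} of $S$ is a formula
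\begin{equation}\label{real}
S(\zeta)=D+\zeta C(I-\zeta A)^{-1}B,\qquad
{\mathbf M}=\begin{pmatrix}A&B\\ C&D\end{pmatrix}:
\begin{pmatrix}\mathcal X\\ \mathcal U\end{pmatrix}\to
\begin{pmatrix}\mathcal X\\ \mathcal Y\end{pmatrix},
\end{equation}
where $\mathcal X$ is a Hilbert space. It is {\sl passive} if $\|{\mathbf M}\|\le1$. The two notions are linked by the bounded real lemma; see for instance \cite{BGH}.

\begin{Tm}\label{brl}
$(a)$ A system is dissipative if and only if it has a passive realization. If $S$ is a rational matrix function, $\mathcal X$ can be taken finite dimensional.

$(b)$ Let \eqref{real} be a finite dimensional realization, minimal or not. If $A$ has spectral radius less than $1$ and $\sup_{\mathbb D}\|S\|<1$, then $\|{\mathbf M}\|<1$ after a change of basis in $\mathcal X$.
\end{Tm}

Alpay and Levanony \cite{AL} took the $h_n$ in the Kondratiev space of stochastic distributions, and studied the systems
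\begin{equation}\label{sys}
y_n=\sum_{m=0}^nh_{n-m}\lozenge u_m,
\end{equation}
where $\lozenge$ is the Wick product. The transfer function ${\mathscr H}(\zeta,z)$ now depends also on variables $z=(z_1,z_2,\ldots)$ which carry the randomness. They characterized dissipativity by the positivity of a kernel, and obtained a coisometric realization in a de Branges--Rovnyak space \cite[Section 5]{AL}. The state dynamics of that realization is not given by Wick products. The state space equations which correspond to \eqref{sys} are
\begin{equation}\label{state}
x_{n+1}=A\lozenge x_n+B\lozenge u_n,\qquad y_n=C\lozenge x_n+D\lozenge u_n,
\end{equation}
and were studied by Alpay, Levanony and Pinhas \cite{ALP}. We ask whether every dissipative system \eqref{sys} comes from passive equations \eqref{state}.

In terms of functions, we are given an analytic family of Schur functions, and we look for an analytic family of passive realizations. The Kondratiev space allows us to shrink the domain of $z$. We may neither shrink the domain of $\zeta$ nor increase the gain. The corresponding problem for operators concerns an {\sl arbitrary} contraction which commutes with {\sl small} commuting operators.

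Let $\mathcal E\subset\mathcal K$ be Hilbert spaces, and let $P_{\mathcal E}$ be the orthogonal projection onto $\mathcal E$. An operator $Y$ on $\mathcal K$ is a {\sl lifting} of an operator $T$ on $\mathcal E$ if $P_{\mathcal E}Y=TP_{\mathcal E}$. The commutant lifting theorem of Sz.-Nagy and Foias reads as follows; see \cite{FF}.

\begin{Tm}\label{clt}
Let $R$ and $R'$ be contractions on $\mathcal E$ and $\mathcal E'$, with minimal isometric liftings $V$ and $V'$. If $T\in{\mathbf L}(\mathcal E',\mathcal E)$ and $TR'=RT$, there is an operator $X$ such that $XV'=VX$, $P_{\mathcal E}X=TP_{\mathcal E'}$ and $\|X\|=\|T\|$.
\end{Tm}

A {\sl unitary dilation} of commuting operators $T_j$ on $\mathcal E$ is a family of commuting unitaries $U_j$ on a larger space such that $p(T)=P_{\mathcal E}p(U)|_{\mathcal E}$ for all polynomials $p$. For a finite or infinite sequence $T=(T_1,T_2,\ldots)$ we set
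\[
\|T\|_{\row}=\Big\|\sum_{j\ge1}T_jT_j^*\Big\|^{1/2},
\]
and we call $T$ a {\sl row contraction} if $\|T\|_\row\le1$. The two basic existence results are due to And\^o \cite{An} and Brehmer \cite{Br}. That a row contraction satisfies Brehmer's conditions is checked in \cite[Lemma 3.2]{Kn}.

\begin{Tm}\label{AB}
Two commuting contractions have a unitary dilation. So does every commuting row contraction.
\end{Tm}

Theorem \ref{clt} can be applied to several operators at once, but it does not preserve commutativity among them. Parrott \cite{Pa} found three commuting contractions with no unitary dilation. Von Neumann's inequality also fails for triples \cite{Va}, and Ray \cite{Ray} has recently shown that it fails with any constant.

In the positive direction, the closest results we know are those of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman \cite{GKVW} and of Barik and Das \cite{BD}. They require Brehmer's conditions for two different subtuples, each omitting one operator. For a triple $(T_0,T_1,T_2)$ this forces $T_1^*$ or $T_2^*$ to leave $\ker(I-T_0T_0^*)$ invariant, which no bound on $\|T_1\|$ and $\|T_2\|$ ensures. We know of no earlier result giving an $\varepsilon>0$ such that $(T_0,\varepsilon T_1,\varepsilon T_2)$ has a unitary dilation for all commuting contractions $T_0,T_1,T_2$.

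We now describe our results. Let $T_0$ be a contraction, and let $T_1,T_2,\ldots$ commute with $T_0$ and with each other, with $\|T\|_\row<\infty$. We prove that the $T_j$ have {\sl commuting} liftings $Y_j$, which commute with an isometric lifting of $T_0$, and satisfy
\[
\|Y\|_\row\le2\,\|T\|_\row
\]
(Theorem \ref{lift}). It follows that $(T_0,T_1,T_2,\ldots)$ has a unitary dilation whenever
\[
\sum_{j\ge1}T_jT_j^*\le\tfrac14 I
\]
(Theorem \ref{dil}). Neither constant can be improved if the number of operators is left free (Theorem \ref{sharp}). The proof rests on the following fact: after a scaling by $1/2$, the symmetrized products of any row contraction are compressions of the monomials in a commuting row contraction. The dilation theorem then gives the stochastic version of Theorem \ref{brl}$(a)$, at a larger Kondratiev index and with no loss in the gain (Theorem \ref{sbrl}).

The paper is organized as follows. Section 2 fixes the white noise setting. Section 3 treats symmetrized products. The lifting and dilation theorems are proved in Section 4, and their constants are examined in Section 5. Passive realizations are constructed in Section 6. Section 7 shows that a loss of index is necessary, and Section 8 deals with rational systems.

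We write $\ell$ for the set of finitely supported sequences $\alpha$ of nonnegative integers, and $m_\alpha=|\alpha|!/\alpha!$. All points $z=(z_1,z_2,\ldots)$ are finitely supported, and a function of $z$ is called analytic if it is analytic in $z_1,\ldots,z_d$ for every $d$. The sets where $\sup|z_j|<1$ and $\sum|z_j|^2<1$ are denoted by $\mathbb D^\infty$ and $\mathbb B$. A contractive analytic function on any of our domains is called a Schur function. For a contraction $P$ we put $\Delta_P=(I-P^*P)^{1/2}$. We will use the standard implication (see \cite[Chapter IV]{FF})
\begin{equation}\label{tri}
\left\|\begin{pmatrix}P&0\\ R&Q\end{pmatrix}\right\|\le1
\quad\Longrightarrow\quad
|\langle Rx,y\rangle|\le\|\Delta_Px\|\,\|\Delta_{Q^*}y\|.
\end{equation}

\section{Random operators in the white noise setting}

We refer to \cite{HOUZ} for background. The white noise space has an orthogonal basis $(H_\alpha)_{\alpha\in\ell}$, and the Wick product is defined by $H_\alpha\lozenge H_\beta=H_{\alpha+\beta}$. The Hermite transform sends a formal series $f=\sum f_\alpha H_\alpha$ to the power series $f(z)=\sum f_\alpha z^\alpha$. It turns Wick products into ordinary products.

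Let $k\ge1$ and $q\ge0$ be integers, and let $\rho_j=2^{-q/2}(2j)^{-k/2}$. For a Hilbert space $\mathcal E$, the space $\mathcal H_{k,q}(\mathcal E)$ consists of the series with coefficients in $\mathcal E$ such that
\[
\|f\|_{k,q}^2=\sum_{\alpha\in\ell}\|f_\alpha\|^2\rho^{2\alpha}<\infty.
\]
We set $\mathbb D_{k,q}=\{z:|z_j|<\rho_j\text{ for all }j\}$, and we omit $q$ when $q=0$. The spaces $\mathcal H_k$ are those of \cite{AL}, and their union is the Kondratiev space $S_{-1}$. The parameter $q$ rescales all the noise variables by the same factor, and $\mathcal H_k\subset\mathcal H_{k,q}\subset\mathcal H_{k+q}$.

A {\sl random operator} is a formal series $A=\sum A_\alpha H_\alpha$ whose coefficients are bounded operators between two fixed Hilbert spaces. In \eqref{sys} the $h_n$ are random operators from $\mathcal U$ to $\mathcal Y$, and the transfer function is ${\mathscr H}(\zeta,z)=\sum_n\zeta^nh_n(z)$. The systems of \cite{AL} correspond to $\mathcal U=\mathcal Y=\mathbb C$.

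\begin{Dn}
The system \eqref{sys} is dissipative in $\mathcal H_l$ if $\sum\|y_n\|_l^2\le\sum\|u_n\|_l^2$ for all inputs. A realization of it consists of a Hilbert space $\mathcal X$ and random operators $A,B,C,D$ such that \eqref{state}, with $x_0=0$, gives \eqref{sys}. The realization is passive in $\mathcal H_{k,q}$ if \eqref{state} implies
\[
\|x_{n+1}\|_{k,q}^2+\|y_n\|_{k,q}^2\le\|x_n\|_{k,q}^2+\|u_n\|_{k,q}^2
\]
for all $x_n\in\mathcal H_{k,q}(\mathcal X)$ and $u_n\in\mathcal H_{k,q}(\mathcal U)$.
\end{Dn}

\begin{La}\label{dict}
A system is dissipative in $\mathcal H_l$ if and only if ${\mathscr H}$ is a Schur function on $\mathbb D\times\mathbb D_l$. A realization is passive in $\mathcal H_{k,q}$ if and only if
\[
{\mathbf M}(z)=\begin{pmatrix}A(z)&B(z)\\ C(z)&D(z)\end{pmatrix}
\]
is a Schur function on $\mathbb D_{k,q}$.
\end{La}

{\bf Proof:} Let $P_d$ be the map which sets $z_j=0$ for $j>d$. It is multiplicative, and $\|f\|_{k,q}=\sup_d\|P_df\|_{k,q}$ for every formal series $f$. So it is enough to consider $d$ variables. After the substitution $z_j=\rho_jw_j$, the norm becomes that of the Hardy space of $\mathbb D^d$. For sequences of signals we get the Hardy space of $\mathbb D^{1+d}$. The contractive multipliers of these spaces are the Schur functions. \qed

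\section{Symmetrized products of a row contraction}

Let $X=(X_1,X_2,\ldots)$ be a sequence of operators, not assumed to commute. For $\alpha\in\ell$ we denote by $X^{(\alpha)}$ the average of the $m_\alpha$ products in which each $X_j$ occurs $\alpha_j$ times. Thus
\begin{equation}\label{sym}
\Big(\sum_jz_jX_j\Big)^n=\sum_{|\alpha|=n}m_\alpha X^{(\alpha)}z^\alpha.
\end{equation}
Let $\mathcal A$ be the Drury--Arveson space, with reproducing kernel $(1-\langle z,w\rangle)^{-1}$ on $\mathbb B$. The monomials are orthogonal in $\mathcal A$, and $\|z^\alpha\|^2=1/m_\alpha$. The operators $Z_j$ of multiplication by $z_j$ form a commuting row contraction; see \cite{Ar3}.

\begin{Tm}\label{key}
Let $X$ be a row contraction on a Hilbert space $\mathcal K$. For every polynomial $F(z)=\sum F_\alpha z^\alpha$ with square matrix coefficients,
\[
\re\sum_\alpha F_\alpha\otimes Z^\alpha\ge0
\quad\Longrightarrow\quad
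\re\sum_\alpha2^{-|\alpha|}F_\alpha\otimes X^{(\alpha)}\ge0.
\]
\end{Tm}

The factor $1/2$ comes from the following inequality for two operators.

\begin{La}\label{pair}
Let $M$ and $N$ be commuting contractions. For every vector $x$ and every $p\ge1$,
\[
\|x\|^2+2\re\sum_{n=1}^p2^{-n}\langle M^nx,N^nx\rangle\ge0.
\]
\end{La}

{\bf Proof:} Let $\sigma_n=\sum_{i=0}^nM^iN^{n-i}x$, and for $n\ge1$ let $\tau_n=\sigma_n-M^nx-N^nx$. Since $M$ and $N$ commute,
\[
M\sigma_{n-1}=M^nx+\tau_n,\qquad N\sigma_{n-1}=N^nx+\tau_n.
\]
Expanding the squares, we find
\[
\begin{split}
2\re\langle M^nx,N^nx\rangle&=\|\sigma_n\|^2-\|M\sigma_{n-1}\|^2-\|N\sigma_{n-1}\|^2+\|\tau_n\|^2\\
&\ge\|\sigma_n\|^2-2\|\sigma_{n-1}\|^2.
\end{split}
\]
Multiply by $2^{-n}$ and sum over $n$. The right side telescopes to $2^{-p}\|\sigma_p\|^2-\|x\|^2$. \qed\\

{\bf Proof of Theorem \ref{key}:} Suppose that $F$ has size $s\times s$ and depends on $z_1,\ldots,z_d$. After adding $\varepsilon I$ to $F$ and applying a congruence, we may assume that $F_0+F_0^*=I$. Put $G=F-F_0$. The first step is the known realization of such functions; see \cite{MP}, \cite{Ju}.\\

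STEP 1: {\sl There are operators $C_1,\ldots,C_d$ on a Hilbert space $\mathcal G$, with $\sum C_j^*C_j\le I$, and an isometry $J:\mathbb C^s\to\mathcal G$, such that $F_\alpha=m_\alpha J^*C^{(\alpha)}J$ for $\alpha\ne0$.}\\

Testing the hypothesis on kernel functions shows that the kernel on the left of
\[
\frac{I+G(z)+G(w)^*}{1-\langle z,w\rangle}=\Gamma(z)\Gamma(w)^*
\]
is positive in the unit ball of $\mathbb C^d$. It can thus be factored as shown, with $\Gamma(z)\in{\mathbf L}(\mathcal G,\mathbb C^s)$. Then $J=\Gamma(0)^*$ is an isometry, $\Gamma(z)J=I+G(z)$, and
\[
(\Gamma(z)-\Gamma(0))(\Gamma(w)-\Gamma(0))^*=\langle z,w\rangle\,\Gamma(z)\Gamma(w)^*.
\]
So the map $\col(\bar w_j\Gamma(w)^*v)\mapsto(\Gamma(w)-\Gamma(0))^*v$ extends to a partial isometry from $\mathcal G^d$ to $\mathcal G$. Let $\col(C_j)$ be its adjoint. Then $\Gamma(z)-J^*=\Gamma(z)\sum z_jC_j$, and hence
\[
I+G(z)=J^*\Big(I-\sum z_jC_j\Big)^{-1}J.
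\]
The claim follows from \eqref{sym}.\\

STEP 2: {\sl We reduce the theorem to Lemma \ref{pair}.}\\

On $\mathcal G\otimes\mathcal K\otimes\mathcal A$ consider
\[
M=\sum_{j=1}^dC_j\otimes I\otimes Z_j,\qquad N=\sum_{j=1}^dI\otimes X_j^*\otimes Z_j.
\]
Each of these operators is the product of the contractive row $(I\otimes I\otimes Z_j)$ and a contractive column. They commute because the $Z_j$ do. Given $\xi\in\mathbb C^s\otimes\mathcal K$, let $\eta=(J\otimes I)\xi$ and $x=\eta\otimes1$. By \eqref{sym},
\[
M^nx=\sum_{|\alpha|=n}m_\alpha(C^{(\alpha)}\otimes I)\eta\otimes z^\alpha,\qquad
N^nx=\sum_{|\alpha|=n}m_\alpha(I\otimes X^{(\alpha)})^*\eta\otimes z^\alpha.
\]
Since $\|z^\alpha\|^2=1/m_\alpha$, we obtain for $n\ge1$
\[
\langle M^nx,N^nx\rangle=\sum_{|\alpha|=n}m_\alpha\langle(C^{(\alpha)}\otimes X^{(\alpha)})\eta,\eta\rangle
=\sum_{|\alpha|=n}\langle(F_\alpha\otimes X^{(\alpha)})\xi,\xi\rangle.
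\]
Moreover $\|x\|^2=\|\xi\|^2=2\re\langle(F_0\otimes I)\xi,\xi\rangle$. Lemma \ref{pair}, with $p\ge\deg F$, is now the required inequality. \qed\\

The pairing of functions of positive real part through the inner product of $\mathcal A$, and its relation to symmetrized products, appear in the work of McCarthy and Putinar \cite{MP} and of Jury \cite{Ju}.

Theorems \ref{key} and \ref{AB} show that $z^\alpha\mapsto2^{-|\alpha|}X^{(\alpha)}$ is completely contractive for the supremum norm on the polydisk. Hence, for every row contraction $X$ and every polynomial $p$,
\[
\Big\|\sum p_\alpha X^{(\alpha)}\Big\|\le\sup_{|z_j|\le2}|p(z)|.
\]
McCarthy and Timoney \cite{MT} proved such an inequality under the stronger assumption that $\|\sum z_jX_j\|\le1$ on the polydisk. Their radius depends on the number of variables; it is $1.85$ for two variables and $2.6$ for three.

\section{Commutant lifting: The case of commuting tuples}

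In this section $T_0$ is a contraction on $\mathcal E$, and $T=(T_1,T_2,\ldots)$ is a finite or infinite sequence of operators which commute with $T_0$ and with each other.

\begin{Tm}\label{lift}
Assume that $\|T\|_\row<\infty$. Then there are mutually commuting liftings $V,Y_1,Y_2,\ldots$ of $T_0,T_1,T_2,\ldots$ such that $V$ is an isometry and $\|Y\|_\row\le2\|T\|_\row$.
\end{Tm}

\begin{Tm}\label{dil}
If $\|T\|_\row\le1/2$, then $(T_0,T_1,T_2,\ldots)$ has a unitary dilation.
\end{Tm}

The isometry $V$ is not claimed to be the minimal isometric lifting of $T_0$.

We need two standard facts. First, let $V$ be an isometry with minimal unitary extension $U$, and let the $X_j$ commute with $V$. The formula $X_jU^{-n}f=U^{-n}X_jf$ extends the $X_j$ to operators which commute with $U$. The extensions have the same row norm, and they commute with each other if the $X_j$ do. We call this {\sl passing to the unitary extension}. The second fact is a variant of results of Arveson \cite{Ar1}.

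\begin{La}\label{stine}
Let $W_1,W_2,\ldots$ be commuting elements of a unital $C^*$-algebra $\mathfrak A$. Let $(R_\alpha)_{\alpha\in\ell}$ be operators on $\mathcal K$ which commute with a unitary $U$, with $R_0=I$. Assume that, for all square matrix polynomials $F$,
\[
\re\sum F_\alpha\otimes W^\alpha\ge0\quad\Longrightarrow\quad\re\sum F_\alpha\otimes R_\alpha\ge0.
\]
Then there are a unital representation $\pi$ of $\mathfrak A$ on a space containing $\mathcal K$, and a unitary $\widetilde U$ commuting with $\pi(\mathfrak A)$, such that
\[
P_{\mathcal K}\widetilde U^n\pi(W^\alpha)|_{\mathcal K}=U^nR_\alpha,\qquad n\ge0,\ \alpha\in\ell.
\]
\end{La}

{\bf Proof:} By hypothesis, $W^\alpha\mapsto R_\alpha$ and $(W^\alpha)^*\mapsto R_\alpha^*$ give a well defined unital completely positive map on the span of these elements. By Arveson's extension theorem it has a completely positive extension $\Phi_0:\mathfrak A\to{\mathbf L}(\mathcal K)$. Let $\Phi$ be a cluster point, in the pointwise weak topology, of the maps $m^{-1}\sum_{n=1}^mU^n\Phi_0(\cdot)U^{-n}$. Then $\Phi$ is again such an extension, and its range commutes with $U$.

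Let $\pi$ be the minimal Stinespring representation of $\Phi$. For $a,b\in\mathfrak A$ and $f,g\in\mathcal K$,
\[
\langle\pi(a)Uf,\pi(b)Ug\rangle=\langle\Phi(b^*a)Uf,Ug\rangle=\langle\pi(a)f,\pi(b)g\rangle.
\]
So $\widetilde U\pi(a)f=\pi(a)Uf$ defines a unitary, which has the stated properties. \qed\\

{\bf Proof of Theorem \ref{lift}:} We may assume that $\|T\|_\row=1$, and we complete a finite sequence by zeros.\\

STEP 1: {\sl On some space $\mathcal K\supset\mathcal E$ there are a unitary $U$ and a row contraction $X$, whose entries commute with $U$, such that}
\begin{equation}\label{free}
P_{\mathcal E}U^nX_{j_1}\cdots X_{j_m}|_{\mathcal E}=T_0^nT_{j_1}\cdots T_{j_m},\qquad n,m\ge0.
\end{equation}

Let $V_0$ be the minimal isometric lifting of $T_0$. The row $T$ intertwines $T_0\oplus T_0\oplus\cdots$ with $T_0$. Theorem \ref{clt} gives a row contraction $X$ whose entries commute with $V_0$ and lift the $T_j$. A product of liftings is a lifting of the product. It remains to pass to the unitary extension.\\

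STEP 2: {\sl We restore commutativity.}\\

The $X_j$ need not commute. But the $T_j$ do, so \eqref{free} gives $P_{\mathcal E}U^nX^{(\alpha)}|_{\mathcal E}=T_0^nT^\alpha$. By Theorem \ref{key}, Lemma \ref{stine} applies with $\mathfrak A={\mathbf L}(\mathcal A)$, $W=Z$ and $R_\alpha=2^{-|\alpha|}X^{(\alpha)}$. The operators $Y_j=2\pi(Z_j)$ commute with each other and with $\widetilde U$. They satisfy $\|Y\|_\row\le2$ and
\begin{equation}\label{mom}
P_{\mathcal E}\widetilde U^nY^\alpha|_{\mathcal E}=T_0^nT^\alpha,\qquad n\ge0,\ \alpha\in\ell.
\end{equation}

STEP 3: {\sl We pass to liftings.}\\

Restrict $\widetilde U$ and the $Y_j$ to the closed span of the vectors $\widetilde U^nY^\alpha f$, with $n\ge0$, $\alpha\in\ell$ and $f\in\mathcal E$. The restriction $V$ of $\widetilde U$ is an isometry, and the row norm of $Y$ does not increase. By \eqref{mom}, the relations $P_{\mathcal E}V=T_0P_{\mathcal E}$ and $P_{\mathcal E}Y_j=T_jP_{\mathcal E}$ hold on the spanning vectors. \qed\\

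{\bf Proof of Theorem \ref{dil}:} Take $V$ and $Y$ from Theorem \ref{lift}, and pass to the unitary extension $U$. Then $Y$ is a commuting row contraction. By Theorem \ref{AB}, $\re F(Y)\ge0$ for every matrix polynomial $F$ with $\re F\ge0$ on the torus. So Lemma \ref{stine} applies with $R_\alpha=Y^\alpha$, and with $W_j$ the coordinate functions in $C(\mathbb T^{\mathbb N})$. The unitaries $\widetilde U,\pi(W_1),\pi(W_2),\ldots$ form the required dilation. \qed

\section{Optimality of the constants}

Let $\Lambda_d$ be the exterior algebra of $\mathbb C^d$, with its orthonormal basis $e_I$, $I\subset\{1,\ldots,d\}$. The operators $a_jf=e_j\wedge f$ satisfy
\begin{equation}\label{car}
a_ia_j+a_ja_i=0,\qquad a_i^*a_j+a_ja_i^*=\delta_{ij}I.
\end{equation}
In particular $\|\sum c_ja_j\|^2=\sum|c_j|^2$. Also, $\sum_ja_ja_j^*e_I=|I|\,e_I$.

\begin{Tm}\label{sharp}
For every $c>1/2$ there are an integer $d$ and commuting matrices $T_0,T_1,\ldots,T_d$, with $\|T_0\|=1$ and $\|T\|_\row=c$, which have no unitary dilation. Hence the constant $2$ in Theorem \ref{lift} cannot be replaced by a smaller one valid for all $d$.
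\end{Tm}

The example is of Parrott's type \cite{Pa}. Anticommuting matrices are a familiar source of lower bounds for dilation constants; see \cite{PSS}.\\

{\bf Proof:} Let $A_je_I=(|I|+1)^{-1/2}a_je_I$, so that $\|A\|_\row=1$. On $\Lambda_d\oplus\Lambda_d$ define
\[
T_0(f,g)=(0,f),\qquad T_j(f,g)=(0,cA_jf).
\]
The product of any two of these operators is zero, so they commute. Suppose that $U_0,\ldots,U_d$ is a unitary dilation. Since $T_0$ is isometric on $\Lambda_d\oplus0$, we have $U_0(f,0)=(0,f)$. Hence the commuting unitaries $W_j=U_0^*U_j$ have compressions $cA_j$ to $\Lambda_d\oplus0$.

By \eqref{car}, the operator $b=\sum a_j\otimes W_j$ satisfies $(b+b^*)^2=dI$. Compressing, we get
\[
2c\,\re\sum_ja_j\otimes A_j\le\sqrt d\,I.
\]
The vectors $\psi_m=\binom dm^{-1/2}\sum_{|I|=m}e_I\otimes e_I$ are orthonormal, and
\[
\Big(\sum_ja_j\otimes A_j\Big)\psi_m=\sqrt{d-m}\;\psi_{m+1},\qquad m<d.
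\]
Testing on $n^{-1/2}(\psi_0+\cdots+\psi_{n-1})$ gives $2c(1-1/n)\sqrt{d-n}\le\sqrt d$. This is false for $n=\lfloor\sqrt d\rfloor$ and $d$ large.

Finally, if Theorem \ref{lift} held with a constant $\kappa<2$, the proof of Theorem \ref{dil} would give a unitary dilation for $c=1/\kappa$. \qed\\

A second contraction cannot be left unscaled. Indeed, make the same construction with a unitary in place of $cA_1$. Then $\Lambda_d\oplus0$ reduces $W_1$, so this unitary must commute with the compression of $W_2$, however small the latter is. This is Parrott's argument.

For row norms between $1/2$ and $1$ the dilation may fail to exist. In contrast with \cite{Ray}, von Neumann's inequality still holds there with an absolute constant.

\begin{Pn}
Let $T_0,T_1,T_2,\ldots$ commute, with $\|T_0\|\le1$ and $\|T\|_\row\le1$. Then, for every matrix polynomial $p$,
\[
\|p(T_0,T)\|\le\big(1+\sqrt{17/6}\big)\sup_{\mathbb D\times\mathbb D^\infty}\|p\|.
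\]
\end{Pn}

{\bf Proof:} Let $\epsilon_i$ denote the unit multi-indices. If $\alpha=n\epsilon_i+\epsilon_j$ with $i\ne j$ and $n\ge1$ (and $i<j$ when $n=1$), put $\theta_\alpha(X)=X_i^nX_j$. For all other $\alpha$ put $\theta_\alpha(X)=X^{(\alpha)}$. Write $p=\sum p_\alpha(\zeta)z^\alpha$, and assume that $\sup\|p\|\le1$.

By \eqref{free}, $p(T_0,T)$ is a compression of $\sum p_\alpha(U)\theta_\alpha(X)$. In an irreducible representation of the $C^*$-algebra generated by $U$ and $X$, the central element $U$ is a scalar. So it suffices to bound $\sum f_\alpha\otimes\theta_\alpha(X)$ when $X$ is a row contraction and $f=\sum f_\alpha z^\alpha$ is a polynomial Schur function on $\mathbb D^\infty$. Every row contraction lifts to a sequence of isometries with orthogonal ranges \cite{Po}, so we may assume that $X$ is such a sequence.

Let $E_i=X_iX_i^*$. Put $Q_{n\epsilon_i}=X_i^n(I-E_i)$ for $n\ge1$, and $Q_\alpha=\theta_\alpha(X)$ for the other $\alpha\ne0$. Then
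\[
\sum_\alpha f_\alpha\otimes\theta_\alpha(X)=\Big(f_0\otimes I+\sum_{i,n\ge1}f_{n\epsilon_i}\otimes X_i^nE_i\Big)+\sum_{\alpha\ne0}f_\alpha\otimes Q_\alpha.
\]
The first term is block diagonal with respect to the $E_i$ and $I-\sum E_i$. Its norm is at most $1$ by von Neumann's inequality in one variable. Since $\sum f_\alpha^*f_\alpha\le I$, the second term has norm at most $\|\sum Q_\alpha Q_\alpha^*\|^{1/2}$.

The $Q_{n\epsilon_i}$ are partial isometries with orthogonal ranges, so they contribute at most $I$ to this sum. The same holds for the $X_i^nX_j$. The remaining $\alpha$ satisfy $\max_j\alpha_j\le|\alpha|-2$. For them $m_\alpha=6$ if $|\alpha|=3$, and $m_\alpha\ge\binom n2$ if $|\alpha|=n\ge4$. For fixed $|\alpha|$, the operators $m_\alpha^{1/2}X^{(\alpha)}$ are isometries with orthogonal ranges. Therefore
\[
\Big\|\sum Q_\alpha Q_\alpha^*\Big\|\le2+\frac16+\sum_{n\ge4}\binom n2^{-1}=\frac{17}6,
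\]
which ends the proof. \qed

\section{Passive realizations of dissipative random systems}

The stochastic version of Theorem \ref{brl}$(a)$ is the following.

\begin{Tm}\label{sbrl}
Let $k>l+1$, and let $q$ be such that
\begin{equation}\label{cond}
2^{-q}\sum_{j\ge1}(2j)^{l-k}\le\frac14.
\end{equation}
Then every system which is dissipative in $\mathcal H_l$ has a realization which is passive in $\mathcal H_{k,q}$. In particular it has one which is passive in $\mathcal H_{l+3}$, and one which is passive in $\mathcal H_{l+2,1}$.
\end{Tm}

Conversely, summing the energy inequalities shows that passivity in $\mathcal H_k$ implies dissipativity in $\mathcal H_k$. Thus a system is dissipative at some index if and only if it has a passive realization at some index. For a nonrandom system the indices play no role, and setting $z=0$ gives back the classical statement.

If a loss in the gain were allowed, the result would be elementary. Indeed, a Schur function $\sum S_\alpha(\zeta)z^\alpha$ on $\mathbb D\times\mathbb D^\infty$ is the product of the row $(z^\alpha I)$ and the nonrandom Schur function $\col(S_\alpha(\zeta))$. But this row has norm greater than $1$ at every $z\ne0$. The dilation theorem removes this loss.

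\begin{Tm}\label{agler}
Let $S(\zeta,z)$ be an ${\mathbf L}(\mathcal U,\mathcal Y)$-valued Schur function on $\mathbb D\times\mathbb D^\infty$. There are positive kernels $K_0,K_1$ on $\mathbb D\times\frac12\mathbb B$ such that
\begin{equation}\label{dec}
I-S(\zeta,z)S(\nu,w)^*=(1-\zeta\bar\nu)K_0+(1-4\langle z,w\rangle)K_1.
\end{equation}
Moreover there is a Schur function ${\mathbf M}=\left(\begin{smallmatrix}A&B\\ C&D\end{smallmatrix}\right)$ on $\frac12\mathbb B$ such that
\[
S(\zeta,z)=D(z)+\zeta C(z)(I-\zeta A(z))^{-1}B(z),\qquad(\zeta,z)\in\mathbb D\times\tfrac12\mathbb B.
\]
\end{Tm}

We use the theorem of Ball and Bolotnikov \cite{BB}, which extends results of Agler \cite{Ag} and of Ambrozie and Timotin \cite{AT}. For the defining polynomial $\zeta\oplus(2z_1\ \cdots\ 2z_d)$ it states the following. An operator-valued function $S$, analytic on $\mathbb D\times(\frac12\mathbb B\cap\mathbb C^d)$, has a decomposition \eqref{dec} there if and only if $\|S(T_0,T)\|\le1$ for all commuting $T_0,\ldots,T_d$ with $\|T_0\|<1$ and $\|T\|_\row<1/2$.\\

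{\bf Proof of Theorem \ref{agler}:}\\

STEP 1: {\sl The decomposition \eqref{dec} holds.}\\

Set $z_j=0$ for $j>d$, and let $T_0,\ldots,T_d$ be as above. For some $t<1$, Theorem \ref{dil} gives a unitary dilation $(U_0,\ldots,U_d)$ of $(T_0/t,\ldots,T_d/t)$. The Taylor series of $S$ shows that $S(T_0,T)$ is a compression of $S(tU_0,\ldots,tU_d)$, which is a contraction. So \eqref{dec} holds in $d$ variables, with kernels $K_0^d$ and $K_1^d$.

On the diagonal these kernels are bounded by $(1-|\zeta|^2)^{-1}$ and $(1-4\|z\|^2)^{-1}$. Hence at each pair of points they are defined for large $d$ and bounded independently of $d$. Their weak limits along a free ultrafilter are positive kernels which satisfy \eqref{dec}.\\

STEP 2: {\sl We construct ${\mathbf M}$.}\\

Write $K_i=\Gamma_i(\zeta,z)\Gamma_i(\nu,w)^*$, where $\Gamma_0$ takes values in ${\mathbf L}(\mathcal X,\mathcal Y)$ and $\Gamma_1$ in ${\mathbf L}(\mathcal G,\mathcal Y)$. The row $R(z)=(2z_1I\ \ 2z_2I\ \cdots)$ is a strict contraction from $\ell_2(\mathcal G)$ to $\mathcal G$. By \eqref{dec}, the rows $(\zeta\Gamma_0\ \ I\ \ \Gamma_1R)$ and $(\Gamma_0\ \ S\ \ \Gamma_1)$ define the same kernel. So there is a constant partial isometry
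\[
\Omega=\begin{pmatrix}\Omega_{11}&\Omega_{12}\\ \Omega_{21}&\Omega_{22}\end{pmatrix}:
\begin{pmatrix}\mathcal X\oplus\mathcal U\\ \mathcal G\end{pmatrix}\to
\begin{pmatrix}\mathcal X\oplus\mathcal Y\\ \ell_2(\mathcal G)\end{pmatrix}
\]
with $(\zeta\Gamma_0\ \ I\ \ \Gamma_1R)\,\Omega=(\Gamma_0\ \ S\ \ \Gamma_1)$. Eliminating $\Gamma_1$ gives
\[
(\zeta\Gamma_0\ \ I)\,{\mathbf M}(z)=(\Gamma_0\ \ S),\qquad
{\mathbf M}(z)=\Omega_{11}+\Omega_{12}(I-R(z)\Omega_{22})^{-1}R(z)\Omega_{21}.
\]
Eliminating $\Gamma_0$ then gives the formula for $S$.

The function ${\mathbf M}$ is analytic. To see that it is contractive, take $v\in\mathcal X\oplus\mathcal U$ and let $g=(I-R\Omega_{22})^{-1}R\Omega_{21}v$. Then $\Omega(v,g)=({\mathbf M}v,g')$ with $g=Rg'$. Hence
\[
\|{\mathbf M}v\|^2\le\|v\|^2+\|g\|^2-\|g'\|^2\le\|v\|^2,
\]
as required. \qed\\

{\bf Proof of Theorem \ref{sbrl}:} Put $z_j'=(2j)^{l/2}z_j$. By Lemma \ref{dict}, ${\mathscr H}(\zeta,z)=S(\zeta,z')$ for a Schur function $S$ on $\mathbb D\times\mathbb D^\infty$. If $z\in\mathbb D_{k,q}$, then $z'\in\frac12\mathbb B$ by \eqref{cond}. With ${\mathbf M}$ as in Theorem \ref{agler}, the Taylor series of $z\mapsto{\mathbf M}(z')$ defines a realization, and Lemma \ref{dict} shows that it is passive in $\mathcal H_{k,q}$. The two special cases follow from $\sum(2j)^{-3}<1/4$ and $\frac12\sum(2j)^{-2}=\pi^2/48<1/4$. \qed

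\section{The loss of index}

The condition $k>l+1$ is the one which appears in V\r{a}ge's inequality and in the stability theorems of \cite{AL}. It cannot be weakened in Theorem \ref{sbrl}, even at the price of a loss in the gain.

\begin{Tm}\label{loss}
For every $l$ there is a system, with $\mathcal U=\mathcal Y$ of infinite dimension, which is dissipative in $\mathcal H_l$ and has the following property. For no $\varepsilon>0$ and no $q$ does $\varepsilon{\mathscr H}$ have a realization which is passive in $\mathcal H_{l+1,q}$.
\end{Tm}

The impulse response in the example is Gaussian, since ${\mathscr H}$ is linear in $z$. The combination of \eqref{car} with lacunary frequencies is borrowed from Pisier \cite{Pi}, and STEP 2 below follows the classical proof of Paley's inequality.\\

{\bf Proof:} We work in the variables $z'$ of the preceding proof, and drop the primes. Then $\mathbb D_l$ becomes $\mathbb D^\infty$, and $\mathbb D_{l+1,q}$ becomes the polydisk with radii $r_j=2^{-q/2}(2j)^{-1/2}$. Let $L_d=\sum_{j\le d}1/j$ and $b_j=(jL_d)^{-1/2}$. By \eqref{car},
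\[
S_d(\zeta,z)=\sum_{j=1}^d\zeta^{3^j}b_jz_ja_j
\]
is an ${\mathbf L}(\Lambda_d)$-valued Schur function on $\mathbb D\times\mathbb D^\infty$. We take ${\mathscr H}=\bigoplus_dS_d$. A passive realization of $\varepsilon{\mathscr H}$ gives one of each $\varepsilon S_d$, by restricting the input and projecting the output. We show that this forces
\begin{equation}\label{goal}
\varepsilon\sum_{j=1}^dr_jb_j\le4.
\end{equation}
Since $\sum_{j\le d}r_jb_j=2^{-(q+1)/2}L_d^{1/2}$ is unbounded, the theorem will follow.

Let ${\mathbf M}(z)={\mathbf M}_0+\sum z_j{\mathbf M}_j+\cdots$ be the system matrix of a passive realization of $\varepsilon S_d$. Let $A_0,B_0,C_0,D_0$ be the blocks of ${\mathbf M}_0$, and put $\Delta=\Delta_{{\mathbf M}_0}$ and $\Delta_*=\Delta_{{\mathbf M}_0^*}$. For $m,n\ge1$ set
\[
G_0=\begin{pmatrix}0\\ I\end{pmatrix},\quad
G_n=\begin{pmatrix}A_0^{n-1}B_0\\ 0\end{pmatrix},\quad
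F_0=(0\ \ I),\quad F_m=(C_0A_0^{m-1}\ \ 0).
\]

STEP 1: {\sl With $\|\cdot\|_2$ denoting the Hilbert--Schmidt norm,
\begin{equation}\label{hs}
\sum_{n\ge0}\|\Delta G_n\|_2^2\le2^d,\qquad\sum_{m\ge0}\|\Delta_*F_m^*\|_2^2\le2^d.
\end{equation}
Moreover, for all vectors $x,y,x_j,y_j$,}
\begin{align}
\Big|\sum_{j\le d}r_j\langle{\mathbf M}_jx,y_j\rangle\Big|&\le\|\Delta x\|\Big(\sum_j\|\Delta_*y_j\|^2\Big)^{1/2},\label{colineq}\\
\Big|\sum_{j\le d}r_j\langle{\mathbf M}_jx_j,y\rangle\Big|&\le\Big(\sum_j\|\Delta x_j\|^2\Big)^{1/2}\|\Delta_*y\|.\label{rowineq}
\end{align}

The state component of ${\mathbf M}_0G_nu$ is that of $G_{n+1}u$. Hence
\[
\|\Delta G_nu\|^2\le\|G_nu\|^2-\|G_{n+1}u\|^2.
\]
Summing over $n$, and over an orthonormal basis of $\Lambda_d$, gives the first bound in \eqref{hs}. The second follows in the same way from ${\mathbf M}_0^*$.

Multiplication by ${\mathbf M}(r_1w_1,\ldots,r_dw_d,0,\ldots)$ is a contraction between Hardy spaces of $\mathbb D^d$. Its compression to the polynomials of degree at most one is
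\[
\begin{pmatrix}{\mathbf M}_0&0\\ \col(r_j{\mathbf M}_j)&{\mathbf M}_0\oplus\cdots\oplus{\mathbf M}_0\end{pmatrix}.
\]
So \eqref{tri} gives \eqref{colineq}. The same argument for ${\mathbf M}(\bar z)^*$ gives \eqref{rowineq}.\\

STEP 2: {\sl Inequality \eqref{goal} holds.}\\

Comparing the coefficients of $\zeta^{3^j}z_j$ in the realization formula, we find $\varepsilon b_ja_j=\sum_{m+n=3^j}F_m{\mathbf M}_jG_n$. Since $\tr a_j^*a_j=2^{d-1}$,
\[
2^{d-1}\varepsilon\sum_{j\le d}r_jb_j=\sum_{j\le d}\ \sum_{m+n=3^j}r_j\tr(a_j^*F_m{\mathbf M}_jG_n).
\]
Consider the terms with $m>n$, and fix $n$. Apply \eqref{colineq} with $x=G_nu$, with $y_j=F_{3^j-n}^*a_ju$ when $3^j>2n$, and with $y_j=0$ otherwise. Summing over an orthonormal basis of vectors $u$, we see that these terms have a sum of modulus at most
\[
\|\Delta G_n\|_2\Big(\sum_{j:\,3^j>2n}\|\Delta_*F_{3^j-n}^*\|_2^2\Big)^{1/2}.
\]
The index $m=3^j-n$ lies in $(3^j/2,3^j]$, and so it determines $j$ and $n$. By the Cauchy--Schwarz inequality and \eqref{hs}, the sum over $n$ is at most $2^d$.

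For the terms with $n>m$, fix $m$ and apply \eqref{rowineq} with $y=F_m^*u$ and $x_j=G_{3^j-m}a_j^*u$. The same bound results. There are no terms with $m=n$, and \eqref{goal} follows. \qed\\

Theorems \ref{sbrl} and \ref{loss} leave two cases undecided: whether $q=0$ is enough for $k=l+2$, and what happens at $k=l+1$ for a fixed finite number of channels.

\section{Passive realizations: The rational case}

Following \cite{ALP}, we call a system {\sl rational} if $\mathcal U$ and $\mathcal Y$ are finite dimensional and the system has a realization by finite matrices with entries in $S_{-1}$. The state space in Theorem \ref{sbrl} may be infinite dimensional even for such a system. A separate argument gives a finite dimensional one.

\begin{Tm}\label{rat}
Let a rational system be dissipative in $\mathcal H_l$. Then, for some $k$ depending on the system, it has a realization by finite matrices over $S_{-1}$ which is passive in $\mathcal H_k$.
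\end{Tm}

The Hermite transforms of the elements of $S_{-1}$ are the functions which are analytic and bounded on some $\mathbb D_k$. Indeed, elements of $\mathcal H_l$ are bounded on $\mathbb D_{l+2}$ by the Cauchy--Schwarz inequality, and a function bounded on $\mathbb D_k$ comes from $\mathcal H_k$. Since $\mathbb D_{k+2}\subset\frac12\mathbb D_k$, the Schwarz lemma gives, for each such function $f$,
\begin{equation}\label{small}
\lim_{k\to\infty}\ \sup_{\mathbb D_k}|f-f(0)|=0.
\end{equation}

{\bf Proof of Theorem \ref{rat}:} Increasing $l$, we may assume that the given matrices are bounded on $\mathbb D_l$. Let $S_0={\mathscr H}(\cdot,0)$. By Youla's factorization theorem \cite{Yo}, there are rational matrix functions $\varphi$ and $\psi$, without poles in $\overline{\mathbb D}$, such that
\[
I-S_0^*S_0=\varphi^*\varphi,\qquad I-S_0S_0^*=\psi\psi^*\qquad\text{on }\mathbb T.
\]
Moreover $\varphi$ has a rational right inverse $\varphi^R$, and $\psi$ a rational left inverse $\psi^L$, without poles in $\mathbb D$. If one of the two left sides vanishes identically, the estimate in STEP 1 gives ${\mathscr H}=S_0$, and Theorem \ref{brl} applies. We exclude this case.\\

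STEP 1: {\sl Let $E=\psi^L({\mathscr H}-S_0)\varphi^R$. For $z\in\frac12\mathbb D_l$, the function $E(\cdot,z)$ is a rational Schur function, and ${\mathscr H}=S_0+\psi E\varphi$.}\\

For $\zeta\in\mathbb D$, the function $f(\lambda)={\mathscr H}(\zeta,2\lambda z)=\sum f_n\lambda^n$ is a Schur function. For $n\ge1$, the matrix $\left(\begin{smallmatrix}f_0&0\\ f_n&f_0\end{smallmatrix}\right)$ is a compression of the operator of multiplication by $f$. Applying \eqref{tri} to each $f_n$ and taking $\lambda=1/2$, we get
\[
|\langle({\mathscr H}(\zeta,z)-S_0(\zeta))u,y\rangle|\le\|\Delta_{S_0(\zeta)}u\|\,\|\Delta_{S_0(\zeta)^*}y\|.
\]
By continuity this holds for $\zeta\in\mathbb T$, where the right side equals $\|\varphi u\|\,\|\psi^*y\|$. So at each point of $\mathbb T$ we have ${\mathscr H}-S_0=\psi E'\varphi$ for some contraction $E'$, and $E'=E$ outside a finite set. The rational function $E(\cdot,z)$ has no poles in $\mathbb D$, and the claim follows from the maximum principle.\\

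STEP 2: {\sl $E$ has a finite realization over $S_{-1}$ in which $A(0)$ has spectral radius less than $1$.}\\

Being a product of three functions with finite realizations, $E$ has one, say $(A,B,C,D)$. Choose $0<t<1$ such that $A(0)$ has no eigenvalue in $t\le|\mu|<1$. By \eqref{small}, for large $k\ge l+2$ the Riesz projection
\[
P(z)=\frac1{2\pi i}\int_{|\mu|=t}(\mu-A(z))^{-1}d\mu
\]
is analytic and bounded on $\mathbb D_k$. We claim that $g_n=CA^n(I-P)B$ vanishes for all $n\ge0$. The realization $(AP,PB,C,D)$ is then as required.

Fix $z\in\mathbb D_k$ and consider the points $\lambda z$ with $|\lambda|\le1$. The matrices $CA^nB$ are Taylor coefficients of a rational Schur function, and $CA^nPB=O(t^n)$ uniformly in $\lambda$. Hence $\|g_n(\lambda z)\|\le c$ for some constant $c$, and
\[
\gamma(\lambda)=\limsup_{n\to\infty}\frac1n\log\|g_n(\lambda z)\|<0,\qquad|\lambda|\le1.
\]
The functions $n^{-1}\log(\|g_n(\lambda z)\|/c)$ are subharmonic and nonpositive, and the Poisson kernel is at least $1/3$ for $|\lambda|\le1/2$. By Fatou's lemma there is $\eta>0$ such that
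\[
\gamma(\lambda)\le\frac1{6\pi}\int_0^{2\pi}\gamma(e^{i\theta})\,d\theta\le-\eta,\qquad|\lambda|\le\tfrac12.
\]
At these points the rational function $C(\mu-A)^{-1}(I-P)B=\sum g_n\mu^{-n-1}$ therefore has no pole in $|\mu|>e^{-\eta}$. For small $\lambda$, all eigenvalues of $A(\lambda z)$ on the range of $I-P(\lambda z)$ lie in that region. The rational function then has no pole at all, and is zero. So $g_n(\lambda z)=0$ for small $\lambda$, and by analyticity $g_n(z)=0$.\\

STEP 3: {\sl We connect two passive systems.}\\

We have $E(\cdot,0)=0$. By STEP 2 and Theorem \ref{brl}$(b)$, the function $2E$ has a finite realization whose system matrix has norm less than $1$ at $z=0$. By \eqref{small} and Lemma \ref{dict}, this realization is passive in $\mathcal H_k$ for large $k$.

Next, the nonrandom rational function
\[
\Sigma=\begin{pmatrix}S_0&\psi/\sqrt2\\ \varphi/\sqrt2&0\end{pmatrix}
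\]
is a Schur function. To check this on $\mathbb T$, we may replace $\varphi$ by $\Delta_{S_0}$ and $\psi$ by $\Delta_{S_0^*}$. The singular value decomposition of $S_0$ reduces the question to the matrices $\left(\begin{smallmatrix}s&\tau\\ \tau&0\end{smallmatrix}\right)$, with $0\le s\le1$ and $2\tau^2=1-s^2$. These are contractions because $\tau^2\le1-s$. By Theorem \ref{brl}$(a)$, $\Sigma$ has a finite dimensional passive realization, with inputs $(u,v)$ and outputs $(y,e)$.

Feed $e$ into the realization of $2E$, and use the output of the latter as $v$. Since the lower right entry of $\Sigma(0)$ is zero, $e_n$ is determined by $u_n$ and the state at time $n$. So the connection gives equations of the form \eqref{state}, with finite matrices over $S_{-1}$. Its transfer function is $S_0+\psi E\varphi={\mathscr H}$. When the two energy inequalities are added, the terms $\|e_n\|_k^2$ and $\|v_n\|_k^2$ cancel. Hence the realization is passive in $\mathcal H_k$. \qed

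\end{document}
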